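# Efficient Sparse Recovery from Noisy Gaussian Measurements: MultiPass Detection Is Optimal for Every Dynamic Range If It Is Optimal for Equal Magnitudes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much a polynomial-time algorithm can gain from the dynamic range of a sparse signal. The measurement matrix is i.i.d. Gaussian, the dimension is a fixed power of the sparsity, the signal-to-noise ratio is fixed, and the nonzero entries are i.i.d. with any distribution of finite variance. MultiPass thresholding finds almost all entries above an explicit magnitude and then stalls. We prove that three statements are equivalent. (i) For equal magnitudes, no efficient algorithm finds a positive fraction of the support below the threshold of the correlation detector. (ii) No efficient algorithm finds a positive fraction of a $K$-sparse negative covariance spike from $O(K\log K)$ samples in any dimension $K^{1+c}$. (iii) For every distribution of the entries, no efficient algorithm gets past a magnitude at which successive cancellation strictly stalls. Statement (i) is a conjecture and remains unproved. Under it, we obtain the exact limiting error of efficient recovery for every distribution, at all but countably many measurement rates.**

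***Index Terms*—Sparse signal recovery, MultiPass algorithms, dynamic range, successive cancellation, average-case reduction**

## I. Introduction

A signal $\mathbf x\in\mathbb R^m$ with $k\ll m$ nonzero entries is to be recovered from

$$\mathbf Y=A\mathbf x+\mathbf N,$$

where $A\in\mathbb R^{n\times m}$ has independent $\mathcal N(0,1)$ elements and $\mathbf N\sim\mathcal N(\mathbf 0,\sigma^2I)$.

Recovery methods respond differently to unequal magnitudes. The Lasso needs about $2k\log(m-k)$ measurements to identify the support, however the magnitudes are spread [2]. Sequential methods can cancel the large entries first and then detect the small ones against less interference [3], [4]. Jin and Rao [1] combined the two approaches in the MultiPass Lasso, which detects clusters of comparable entries one after another. They gave evidence of a gain from dynamic range and proposed using other joint detectors within the passes. This raises a question about the whole framework: how large can the gain be with the best efficient detector?

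Earlier work approaches this question from three sides.

* Particular algorithms have been analyzed sharply. The closest result is Takeuchi's threshold for Bayesian message passing with sublinear sparsity [5].
* Information theory gives limits of multiple-access type [6], [7]. These are attained by exhaustive search and can lie far below the thresholds of known efficient methods.
* For equal magnitudes, $2(k+\sigma^2)\log(m/k)$ is the message-passing threshold [5], [9] and the conjectured limit of efficient recovery. There is geometric [8] and low-degree [10] evidence for a computational barrier. The low-degree bounds of [11] cover more general signals, up to constant factors.

We know of no earlier result, conditional or not, that determines the gain from dynamic range for all efficient algorithms.

We show that the equal-magnitude conjecture alone determines it. First, any efficient algorithm that beats successive cancellation, for any distribution of the entries and by any constant factor, yields an algorithm for sparse principal component analysis with a negative spike from $O(K\log K)$ samples. Second, any such algorithm refutes the equal-magnitude conjecture. Both reductions are unconditional. Third, we deduce a formula for the smallest efficiently attainable error under the conjecture. The conjecture is a special case of the optimality statement, so no weaker assumption could imply that statement.

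Negative spikes were used as a source of hardness in [12], and for regression with correlated columns in [13], [14]. Those results concern the polynomial order of the sample size. Here the columns are independent and the leading constant is at stake. Our splitting of columns is a weighted form of Gaussian cloning [15] and resembles rate splitting [16]. Reductions that preserve sharp constants appear in [17] for testing in the spiked Wigner model.

Section II formulates the problem and states the results. Section III works out two examples, and Section IV concludes. The proofs are in the appendices.

*Notations.* Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm. The indicator vector of $\mathcal S$ is $\mathbf 1_{\mathcal S}$, and $\mathbf e_1$ is the first coordinate vector. A set used as a subscript selects entries or columns. The energy of a vector is its squared norm. The symbols $o_P$ and $O_P$ denote orders in probability.

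## II. The Limit of MultiPass Algorithms

### A. Formulation and Motivation

Fix $a,s,R>0$ and a distribution $\nu$ on $\mathbb R\setminus\{0\}$ with finite second moment. Let $k\to\infty$ with

$$m=\lfloor k^{1+a}\rfloor,\qquad \Lambda=\log(m/k),\qquad n=\lfloor 2Rk\Lambda\rfloor,\qquad \sigma^2=sk. \tag{1}$$

The support of $\mathbf x$ is a uniform $k$-subset of $[m]$, and its nonzero entries are independent copies of $W\sim\nu$. For $t>0$ define

$$T(t)=\mathsf E\big[W^2\,1\{|W|\le t\}\big],\qquad \Gamma(t)=\frac{s+T(t)}{t^2},\qquad \mathcal S_t=\{i:0<|x_i|\le t\}.$$

Suppose the entries larger than $t$ have been cancelled. Each residual measurement then has variance about $(s+T(t))k$. A correlation detector can separate the entries of magnitude $t$ from all but $o(k)$ zeros when $R>\Gamma(t)$. The natural stalling point and the energy left there are therefore

$$t^*(R)=\max\{t>0:\Gamma(t)\ge R\},\qquad D(R)=T(t^*(R)).$$

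The maximum exists because $\Gamma$ is upper semicontinuous, tends to infinity at zero, and tends to zero at infinity.

An algorithm is *efficient* if it is a fixed program that performs $k^{O(1)}$ arithmetic operations, square roots and comparisons on real numbers. It may read auxiliary numbers, possibly random, that are independent of the problem instance. Their distribution may depend on $k$ and the model parameters, so the model of computation is nonuniform.

A subset $\mathcal S'$ of the support is *hidden* if every efficient algorithm that outputs a set $\hat{\mathcal S}$ of at most $k$ indices has

$$\mathsf E|\hat{\mathcal S}\cap\mathcal S'|=o(k).$$

### B. The MultiPass Thresholding Algorithm (MPT)

The benchmark is a simple relative of stagewise matching pursuit [3].

Step 1: Choose thresholds $t_1>\dots>t_L>0$. Set $\mathbf X^{(0)}=\mathbf 0$.

Step 2: For $l=1,\dots,L$, compute
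$$\mathbf Z=\tfrac1nA^{\mathsf T}(\mathbf Y-A\mathbf X^{(l-1)}),\qquad X_i^{(l)}=X_i^{(l-1)}+Z_i\,1\{|Z_i|>t_l\}.$$

Step 3: Output $\mathbf X_{\rm MPT}=\mathbf X^{(L)}$.

**Theorem 1.** *In model (1), for every $t>t^*(R)$ there are finitely many thresholds, independent of $k$, with the following properties. MPT selects $o_P(k)$ indices outside the support, misses $o_P(k)$ of the entries with $|x_i|\ge t$, and satisfies*
$$\|\mathbf X_{\rm MPT}-\mathbf x\|^2\le (T(t)+o_P(1))k.$$

Achievability results of this kind are known [4], [5], and we claim no novelty for Theorem 1. Appendix A gives a short proof for completeness.

### C. Optimality for Every Dynamic Range

For $\theta\in(0,1)$ and $c,C>0$, the *negative-spike problem* $\mathrm{NS}(\theta,c,C)$ is the following. Let $K\to\infty$, let $d=\lfloor K^{1+c}\rfloor$, and let $\mathcal S$ be a uniform $K$-subset of $[d]$. One observes a matrix with $\lceil CK\log K\rceil$ independent rows distributed as

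$$\mathcal N\Big(\mathbf 0,\;I-\frac{\theta}{K}\mathbf 1_{\mathcal S}\mathbf 1_{\mathcal S}^{\mathsf T}\Big). \tag{2}$$

The terms "efficient" and "hidden" apply with $K$ in place of $k$.

**Theorem 2.** *For each $\vartheta\in(0,1]$, the following statements are equivalent.*

*(i) In model (1) with $W\equiv1$, the support is hidden for all $a,s,R>0$ such that $\frac1{1+s}<\vartheta$ and $R<1+s$.*

*(ii) In $\mathrm{NS}(\theta,c,C)$, the set $\mathcal S$ is hidden for all $0<\theta<\vartheta$ and all $c,C>0$.*

*(iii) In model (1), the set $\mathcal S_t$ is hidden for every $\nu$ and all $a,s,R,t>0$ such that $\frac{T(t)}{s+T(t)}<\vartheta$ and $R<\Gamma(t)$.*

Statement (i) is the case $W\equiv1$, $t=1$ of (iii). Appendix B proves (i)$\Rightarrow$(ii), and Appendix C proves (ii)$\Rightarrow$(iii).

The parameter $\vartheta$ records that the reductions lose arbitrarily little signal-to-noise ratio. For $\vartheta=1$, the conditions involving it hold automatically. We call (i) with $\vartheta=1$ the *equal-magnitude conjecture*.

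**Corollary 1.** *Assume the equal-magnitude conjecture. In model (1), let $R$ be a continuity point of the nonincreasing function $D$, and let $\epsilon>0$. Then every efficient estimator $\hat{\mathbf X}$ satisfies*
$$\mathsf P\big(\|\hat{\mathbf X}-\mathbf x\|^2\le (D(R)-\epsilon)k\big)\to0,$$
*whereas MPT with suitable thresholds has squared error at most $(D(R)+\epsilon)k$ with probability tending to one.*

The proof is in Appendix D.

### D. Observations on Theorem 2

*1) Scope:* Statement (iii) covers every efficient method, including polynomial-time implementations of the MultiPass Lasso, its reweighted version, and group detectors of bounded group size. Under the conjecture, no choice of detector within the passes improves the leading constant of MPT. A better detector may still help at finite sizes or reduce the number of passes.

*2) The sharp constant:* Statement (ii) contains no critical constant. Known efficient methods for sparse spikes need roughly $\min(K^2,d)$ samples, which is polynomially more than (ii) allows. Beating successive cancellation by one percent, for a single distribution $\nu$, would close this polynomial gap for some $\theta$ and $c$.

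*3) Idea of the proof:* Rotate the measurements so that $\mathbf Y$ lies along $\mathbf e_1$. The first row of $A$ then lists the correlations, and the other rows are samples with a negative spike along $\mathbf x$. When $R<\Gamma(t)$, the zeros whose correlations resemble those of $\mathcal S_t$ outnumber $\mathcal S_t$ by a power of $k$. An instance of (2) can be placed among these zeros.

Two obstacles remain. The spike in (2) is flat, so we split each column into many columns with weights drawn from $\nu$. Also, some nonzero entries have correlations too large to conceal. We generate these entries ourselves, which uses up a second row.

## III. Examples

Both examples use model (1), and their lower bounds assume the equal-magnitude conjecture.

### A. Two Clusters

The analysis in [1] concerns two values $x_{\rm high}>x_{\rm low}>0$. Let $\nu$ give them fixed positive probabilities, and let $k_h,k_l$ be the expected cluster sizes. Evaluating $\Gamma$ at the two values gives

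$$n^*=2\log\frac mk\cdot\max\left\{k_h+\frac{k_lx_{\rm low}^2+\sigma^2}{x_{\rm high}^2},\;\; k_l+\frac{\sigma^2}{x_{\rm low}^2}\right\}.$$

With $(1+\epsilon)n^*$ measurements, MPT recovers the support with $o_P(k)$ errors. With $(1-\epsilon)n^*$ measurements, no efficient algorithm finds a positive fraction of the lower cluster.

### B. Gaussian Entries

The experiments in [1] use $W\sim\mathcal N(0,1)$. Numerically, $T(t)/t^2$ has maximum $R_0\approx0.214$, attained at $t\approx1.37$.

If $R<R_0$, the entries below this magnitude are hidden for every $s>0$. They form about 83% of the support. If $R>R_0$, then $t^*(R)^2\le s/(R-R_0)$, so the fraction missed by MPT tends to zero with $s$. At high signal-to-noise ratio, Gaussian dynamic range thus saves a factor $1/R_0\approx4.7$ in measurements relative to equal magnitudes, and no more.

## IV. Conclusion

In model (1), the computational limit for every distribution of the nonzero entries is decided by the equal-magnitude case. If the correlation threshold cannot be beaten there, successive cancellation extracts all of the efficiently available gain from dynamic range.

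We have not proved the equal-magnitude conjecture itself. The results also do not cover noiseless measurements, because the splitting step turns a small part of the signal energy into noise.

## Appendix A: Performance of MPT

*Choice of thresholds.* Put $\varphi(u)=\sqrt{(s+T(u))/R}$ for $0<u\le\infty$. Consider finite chains $\infty=t_0>t_1>\dots>t_L$ in which $t_1,\dots,t_L$ are not atoms of $|W|$ and $t_l>\varphi(t_{l-1})$. Let $u_0$ be the infimum of their endpoints.

If $u_0>t^*(R)$, then $\varphi(u_0)<u_0$. By right continuity, $\varphi(u)<u_0$ for some endpoint $u$. That chain can be extended below $u_0$, a contradiction. Hence some chain has $t_L<t$, and we use it.

*Induction.* Let $\mathbf x^{>u}$ retain the entries of magnitude greater than $u$. We show that $\|\mathbf X^{(l)}-\mathbf x^{>t_l}\|^2=o_P(k)$ and that the supports of these two vectors differ in $o_P(k)$ indices. The case $l=L$ and the law of large numbers then give the theorem.

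The claim is trivial for $l=0$. Assume it for $l-1$, and put $\mathbf r=\mathbf x-\mathbf x^{>t_{l-1}}$. In pass $l$ we have $\mathbf Z=\mathbf Z^\circ+\boldsymbol\Delta$, where

$$\mathbf Z^\circ=\tfrac1nA^{\mathsf T}(A\mathbf r+\mathbf N),\qquad \boldsymbol\Delta=\tfrac1nA^{\mathsf T}A(\mathbf x^{>t_{l-1}}-\mathbf X^{(l-1)}).$$

For $|\mathcal I|=2k$, the standard bound $\mathsf P(\|A_{\mathcal I}\|>\sqrt n+\sqrt{2k}+u)\le e^{-u^2/2}$ holds. Since $\log\binom m{2k}=O(n)$, it follows that $\max_{|\mathcal I|\le2k}\|A_{\mathcal I}\|^2=O_P(n)$. The induction hypothesis then gives

$$\max_{|\mathcal I|\le2k}\|\boldsymbol\Delta_{\mathcal I}\|^2=o_P(k). \tag{3}$$

Given $\mathbf x$ and $A\mathbf r+\mathbf N$, the coordinates of $\mathbf Z^\circ$ outside $\mathrm{supp}(\mathbf r)$ are centered Gaussian with variance $(1+o_P(1))\varphi(t_{l-1})^2/(2\Lambda)$. Fix $t'\in(\varphi(t_{l-1}),t_l)$. Those that exceed $t'$ in magnitude have number and total energy $o_P(k)$. By (3), only $o_P(k)$ coordinates have $|\Delta_i|>t_l-t'$. So the coordinates of $\mathbf Z$ selected outside $\mathrm{supp}(\mathbf r)$ have number $o_P(k)$ and, by (3) again, energy $o_P(k)$.

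Given $\mathbf x$, each $Z_i^\circ$ has mean $r_i$ and variance $(\|\mathbf r\|^2+\sigma^2+r_i^2)/n$. Together with (3), this gives

$$\sum_{i\in\mathrm{supp}(\mathbf r)}(Z_i-r_i)^2=o_P(k).$$

Since $t_l$ is not an atom, $|Z_i|$ and $|r_i|$ lie on different sides of $t_l$ for only $o_P(k)$ of these indices. Each such index contributes at most $2t_l^2+2(Z_i-r_i)^2$ to the squared error. This completes the induction. ∎

## Appendix B: From Equal Magnitudes to the Negative Spike

Both reductions use the following two lemmas.

**Lemma 1.** *Let $V=\sigma^2+\|\mathbf x\|^2$ and $y=\|\mathbf Y\|$. Let $O$ be an orthogonal matrix, determined by $\mathbf Y$, with $O\mathbf Y=y\mathbf e_1$. Given $(\mathbf x,\mathbf Y)$, the rows of $OA$ are independent Gaussian vectors with covariance $I-\mathbf x\mathbf x^{\mathsf T}/V$. The first has mean $y\mathbf x/V$, and the others have mean zero.*

*Proof:* By Gaussian conditioning, $A-\mathbf Y\mathbf x^{\mathsf T}/V$ is independent of $\mathbf Y$ given $\mathbf x$, and it has independent centered rows with this covariance. Multiplication by $O$ preserves its distribution. ∎

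**Lemma 2.** *Fix $\theta\in(0,1)$, and let $X$ have at least $K$ independent rows distributed as in (2). Suppose we have $K^{O(1)}$ candidate sets of size $K$ that are independent of $X$ given $\mathcal S$. With probability tending to one, the candidate $\mathcal I$ minimizing $\|X\mathbf 1_{\mathcal I}\|$ has overlap $|\mathcal I\cap\mathcal S|$ within $o(K)$ of the largest overlap.*

*Proof:* If $X$ has $n'$ rows, then $\|X\mathbf 1_{\mathcal I}\|^2/K$ equals $1-\theta|\mathcal I\cap\mathcal S|^2/K^2$ times a $\chi^2_{n'}$ variable. By the Chernoff and union bounds, all these $\chi^2$ variables lie within $n'(1\pm K^{-1/4})$ with probability tending to one. ∎

*Proof of (i)$\Rightarrow$(ii):* Suppose $\theta<\vartheta$, and an efficient algorithm for $\mathrm{NS}(\theta,c,C)$ has expected overlap at least $\epsilon K$ for infinitely many $K$. Put $n'=\lceil CK\log K\rceil$. Choose $s,\delta>0$ with

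$$\theta(1+\delta)<\frac1{1+s}<\vartheta.$$

Consider model (1) with $W\equiv1$ and

$$k=\lfloor(1+\delta)K\rfloor,\qquad a=c+2C,\qquad R=(1+s)\Big(1-\frac c{2a}\Big).$$

Then $R<1+s$ and $V=(1+s)k$, and $n\ge2n'+1$ for large $K$. The number $\mu=\sqrt{n/V}$ satisfies $\mu^2/2=(a-c/2+o(1))\log k$.

Apply Lemma 1, and let $\mathbf z$ be the first row of $OA$. Keep the columns in

$$\mathcal J=\{i:z_i\ge\mu-\Lambda^{1/4}\}.$$

On the support, $z_i$ has conditional mean $\mu+o_P(1)$ and variance at most one. Off the support it is standard Gaussian. With probability tending to one, $\mathcal J$ therefore contains at least $K$ support indices, and $|\mathcal J|\le k^{1+c/2+o(1)}\le d$.

For each initial segment of $\mathcal J$, form a matrix as follows.

1. Take these columns of $OA$ in rows $2,\dots,n'+1$.
2. Multiply them by $\alpha=\sqrt{\theta V/K}<1$ and add independent $\mathcal N(0,1-\alpha^2)$ elements.
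3. Pad with standard Gaussian columns to width $d$, and permute the columns uniformly.

Run the assumed algorithm on each matrix. Map its output back to $[m]$, discarding padding columns, and enlarge the result to a set of size $k$.

Consider the first segment that contains exactly $K$ support indices. It is determined by $\mathbf x$ and $\mathbf z$. By Lemma 1, its matrix is an exact instance of $\mathrm{NS}(\theta,c,C)$. The best candidate thus has expected overlap at least $(\epsilon-o(1))K$.

The unused rows of $OA$ have the form (2), with sparsity $k$ and strength $1/(1+s)$. By Lemma 2 they select a candidate with expected overlap at least $(\epsilon-o(1))K$. Hence (i) fails. ∎

## Appendix C: From the Negative Spike to Every Dynamic Range

We prove (ii)$\Rightarrow$(iii). Suppose that, for parameters allowed in (iii), an efficient algorithm $\mathcal A$ satisfies

$$\mathsf E|\hat{\mathcal S}\cap\mathcal S_t|\ge5\epsilon k \tag{4}$$

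for some $\epsilon>0$ and infinitely many $k$. All limits below are along these $k$.

Rescale the signal and noise so that $t=1$, and write $T=T(1)$. Then $0<T\le1$, and $R=(1-\eta)(s+T)$ for some $\eta\in(0,1)$. Fix $\theta$ with $T/(s+T)<\theta<\vartheta$, and put $C_0=12R/s^2$.

Choose $w_0\in(0,1)$ with $\mathsf P(|W|<w_0)<\epsilon/2$. Next choose $\delta\in(0,1/2)$ with

$$3\delta\le\epsilon w_0^2,\qquad \tfrac12C_0\delta+2\sqrt{C_0\delta(1+1/a)}\le\eta/4. \tag{5}$$

Finally choose $B\ge1/\delta$ with $(s/T+1-1/B)^{-1}\le\theta$. Set

$$K=\Big\lfloor\frac{(1-\delta)Tk}{B}\Big\rfloor,\qquad c=\frac{\eta a}4,\qquad \mu=\sqrt{\frac n{(s+T)k}},\qquad \tau=\Lambda^{1/4},\qquad \tau'=2\sqrt{\log m}.$$

Note that $\mu^2/2\le(1-\eta)\Lambda$. Take $C$ large enough that $\mathrm{NS}(\theta,c,C)$ has at least $2n$ rows. We will recover a positive fraction of its support.

### 1) A description of the model

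Entries of magnitude greater than one can be supplied last, by drawing their values and columns and adding their contribution to $\mathbf Y$. The columns can also be permuted last. We therefore let $\mathbf x\in\mathbb R^{k_0}$ list only the entries of $\mathcal S_1$, and let $\mathbf Y$ contain only their contribution and the noise. Put $V=\sigma^2+\|\mathbf x\|^2$ and $y=\|\mathbf Y\|$.

The model is invariant under rotations of $\mathbb R^n$. We may thus describe it in a convenient basis and apply an independent uniform rotation afterwards. The $m-k$ columns outside the support remain independent and standard Gaussian throughout.

*First row.* Rotate as in Lemma 1. Write the first row of the $k_0$ signal columns as $\mu\mathbf x+\mathbf g$. Given $(\mathbf x,y)$,

$$\mathbf g\sim\mathcal N\Big(\kappa\frac{\mathbf x}{\|\mathbf x\|},\;I-\frac{\mathbf x\mathbf x^{\mathsf T}}V\Big),\qquad \kappa=\Big(\frac yV-\mu\Big)\|\mathbf x\|. \tag{6}$$

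Call entry $i$ *regular* if $|g_i|\le\tau$. Scan the regular entries in order and cut them into blocks, closing a block as soon as its values $x_i$ have energy greater than $B-1$. Each block then has energy in $(B-1,B]$. Let $\mathcal H$ be the union of the first $K$ blocks, when these exist, and let $\mathcal E=[k_0]\setminus\mathcal H$.

*Second row.* Let $M$ consist of the other $n-1$ rows of the signal columns. Given $(\mathbf x,y,\mathbf g)$, these rows are independent and centered, with inverse covariance $I+\mathbf x\mathbf x^{\mathsf T}/\sigma^2$. Put

$$V_{\mathcal H}=\sigma^2+\|\mathbf x_{\mathcal H}\|^2,\qquad \mathbf u=M_{\mathcal E}\mathbf x_{\mathcal E},\qquad y'=\|\mathbf u\|.$$

Then $\mathbf u\sim\mathcal N(\mathbf 0,\|\mathbf x_{\mathcal E}\|^2(V_{\mathcal H}/V)I)$. Given also $M_{\mathcal E}$, the rows of $M_{\mathcal H}$ are independent. Row $r$ has mean $-u_r\mathbf x_{\mathcal H}/V_{\mathcal H}$ and covariance

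$$\Sigma_{\mathcal H}=I-\mathbf x_{\mathcal H}\mathbf x_{\mathcal H}^{\mathsf T}/V_{\mathcal H}.$$

Rotate $\mathbb R^{n-1}$ so that $\mathbf u=y'\mathbf e_1$. In this basis,

$$M_{\mathcal E}=\frac{y'\mathbf e_1\mathbf x_{\mathcal E}^{\mathsf T}}{\|\mathbf x_{\mathcal E}\|^2}+G\Big(I-\frac{\mathbf x_{\mathcal E}\mathbf x_{\mathcal E}^{\mathsf T}}{\|\mathbf x_{\mathcal E}\|^2}\Big), \tag{7}$$

where $G$ is an independent standard Gaussian matrix.

Put $v=\lceil V_{\mathcal H}\rceil$ and $\mu'=y'/v$. Write the first row of $M_{\mathcal H}$ as $-\mu'\mathbf x_{\mathcal H}+\mathbf g'$. Conditionally on the preceding variables,

$$\mathbf g'\sim\mathcal N\big(y'(v^{-1}-V_{\mathcal H}^{-1})\mathbf x_{\mathcal H},\;\Sigma_{\mathcal H}\big). \tag{8}$$

We call $\omega=(k_0,\mathbf x,y,\mathbf g,y',\mathbf g')$ the *record*. Given the record, three mutually independent ingredients complete the instance:

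* the matrix $G$ in (7);
* the last $n-2$ rows on $\mathcal H$, which are independent $\mathcal N(\mathbf 0,\Sigma_{\mathcal H})$ vectors;
* the $m-k$ standard Gaussian columns outside the support.

### 2) Comparison with a simpler record

Let $P$ be the distribution of the record. Let $\Omega$ be the event that the $K$ blocks exist, at most $\epsilon k$ entries have magnitude below $w_0$, and

$$\tfrac12\delta Tk\le\|\mathbf x_{\mathcal E}\|^2\le3\delta k,\quad y,y'\le m,\quad \kappa^2\le C_1\Lambda,\quad \mu'^2\le C_0\delta\Lambda,\quad \max_i|g_i'|\le\tau'.$$

Define a second distribution $Q$ as follows. The pair $(k_0,\mathbf x)$ is unchanged. Independently, $\mathbf g$ is standard Gaussian and $y,y'$ are independent and uniform on $[0,m]$. The set $\mathcal H$ is defined as before. The coordinates of $\mathbf g'$ are independent standard Gaussians conditioned on $[-\tau',\tau']$.

**Lemma 3.** *There are constants $C_1,C_2$ such that, for large $k$, $P(\Omega)\ge1-\epsilon$ and $dP/dQ\le k^{C_2}$ on $\Omega$.*

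*Proof:* We have $\|\mathbf x\|^2=Tk+O_P(\sqrt k)$ and $y^2/V\sim\chi_n^2$. Hence $y/V=\mu(1+O_P(k^{-1/2}))$ and $\kappa=O_P(\sqrt\Lambda)$. Choose $C_1$ so that the bound on $\kappa$ fails with probability at most $\epsilon/2$.

The other conditions hold with probability tending to one. The count of entries below $w_0$ follows from the law of large numbers. By (6), only $o_P(k)$ entries are irregular. The regular entries thus have energy $Tk-o_P(k)>KB$, so the blocks exist. Since $K(B-1)\le\|\mathbf x_{\mathcal H}\|^2\le KB$, the bounds on $\|\mathbf x_{\mathcal E}\|^2$ follow.

With probability tending to one, $y'^2\le2n\|\mathbf x_{\mathcal E}\|^2$. Since $v\ge sk$, this gives $\mu'^2\le C_0\delta\Lambda$. Both $y$ and $y'$ are $O_P(k\sqrt\Lambda)$, which is $o_P(m)$. The mean in (8) has norm at most $\mu'\|\mathbf x_{\mathcal H}\|/V_{\mathcal H}=o(1)$, so a union bound controls $\max_i|g_i'|$.

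For the density ratio, we compare the conditional distributions of $y,\mathbf g,y',\mathbf g'$ in turn. On $\Omega$, each of $y,y'$ is a $\chi$ variable multiplied by a scale of at least one. Its density is therefore at most one, and it contributes a factor at most $m$.

The distributions (6) and (8) differ from the standard Gaussian in only one direction. For $0<\varsigma<1$,

$$\sup\frac{d\mathcal N(b,\varsigma^2)}{d\mathcal N(0,1)}=\frac1\varsigma\exp\Big(\frac{b^2}{2(1-\varsigma^2)}\Big).$$

Here $\varsigma^2$ is $\sigma^2/V$ or $\sigma^2/V_{\mathcal H}$. On $\Omega$ it is bounded away from zero and one, and $b^2=O(\Lambda)$. These two factors are thus $k^{O(1)}$. The truncation of $\mathbf g'$ only increases the density of $Q$ on $\Omega$. ∎

### 3) One trial of the reduction

A *piece* is a triple $(w,g,g')$ of independent variables. Here $w$ has distribution $\nu$ conditioned on $[-1,1]$. The variables $g$ and $g'$ are standard Gaussians conditioned on $[-\tau,\tau]$ and $[-\tau',\tau']$, respectively.

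A *random block* is a sequence of independent pieces, stopped as soon as $\sum w^2>B-1$. Its expected length is a finite constant, by Wald's identity.

Let $X$ be the first $n-2$ rows of the negative-spike instance. Denote its columns by $X_1,\dots,X_d$ and its unknown support by $\mathcal S$. A trial proceeds as follows. It returns an arbitrary candidate if a step is impossible or if more than $m$ pieces are drawn in Step 2.

Step 1: Draw $k_0$, $y$, $y'$, the positions of the irregular entries, and their pairs $(x_i,g_i)$ as under $Q$. Let $k_1$ be the number of regular positions. Guess $h\in[k]$ and $v\in[\lceil(s+1)k\rceil]$ uniformly, and put $\mu'=y'/v$.

Step 2: For each $j\in[d]$, draw an independent random block, and let $\mathbf w_j$ be its vector of values. Create one column for each piece. Its first two elements, called its *head*, are

$$(\mu w+g,\;-\mu'w+g'). \tag{9}$$

The last $n-2$ rows of the columns of block $j$ are

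$$X_j\mathbf c_j^{\mathsf T}+G_j(I-\mathbf c_j\mathbf c_j^{\mathsf T})^{1/2},\qquad \mathbf c_j=\sqrt{\frac K{\theta v}}\;\mathbf w_j, \tag{10}$$

where the $G_j$ are independent standard Gaussian matrices. Let $\ell$ be the total number of pieces.

Step 3: Draw $k_1-h$ further regular pairs $(w,g)$. These and the irregular entries form $\mathcal E$. Give their columns the first row $\mu\mathbf x_{\mathcal E}+\mathbf g_{\mathcal E}$ and the remaining rows (7).

Step 4: Let $\rho$ be the distribution of (9) for one piece, and put $p=e^{-(1-\eta/2)\Lambda}$. Write

$$\mathcal N(\mathbf 0,I_2)=p\rho+(1-p)\rho' \tag{11}$$

with $\rho'$ a probability distribution. Draw $J\sim\mathrm{Binomial}(m-k,p)$. Add $J-(\ell-h)$ columns with independent heads from $\rho$, and $m-k-J$ columns with independent heads from $\rho'$. Their other elements are independent standard Gaussians.

Step 5: Set $\mathbf Y=y\mathbf e_1$, and apply one uniform rotation to $\mathbf Y$ and all columns. Supply the $k-k_0$ large entries, permute the $m$ columns uniformly, and run $\mathcal A$.

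Step 6: Collect the indices $j\in[d]$ for which $\mathcal A$ selects a column of block $j$. Enlarge this set to size $k$, and return a uniform $K$-subset of it as the candidate.

Every random choice is independent of the input, so the trial is efficient.

### 4) Distribution of an accepted trial

Fill the regular positions with the $K$ blocks indexed by $\mathcal S$, in increasing order, followed by the pairs of Step 3. Call the trial *consistent* if these blocks have total length $h\le k_1$ and their values $\mathbf x_{\mathcal H}$ satisfy $\lceil\sigma^2+\|\mathbf x_{\mathcal H}\|^2\rceil=v$. A consistent trial defines a record $\omega$.

Cutting an i.i.d. sequence at the successive block boundaries produces independent random blocks and an independent i.i.d. remainder, because the boundaries are stopping times. Hence, for every set $\mathcal F\subseteq\Omega$ of records,

$$\mathsf P(\text{consistent},\ \omega\in\mathcal F\mid\mathcal S,X)=\frac{Q(\mathcal F)}{k\lceil(s+1)k\rceil}.$$

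For the analysis only, declare a consistent trial *accepted* with probability

$$k^{-C_2}\,1_\Omega(\omega)\,\frac{dP}{dQ}(\omega).$$

By Lemma 3, a trial is accepted with probability at least $k^{-C_3}$ for some constant $C_3$. Acceptance is independent of $(\mathcal S,X)$ and of the blocks outside $\mathcal S$. Given acceptance, the record has distribution $P(\cdot\mid\Omega)$.

**Lemma 4.** *Given acceptance, the instance passed to $\mathcal A$, together with its signal, is within $o(1)$ in total variation of model (1) conditioned on $\Omega$.*

*Proof:* Fix $\mathcal S$ and a record in $\Omega$. The columns of $\mathcal E$ and the heads on $\mathcal H$ are correct by construction. It remains to check the lower rows and the heads outside the support.

*Lower rows.* We have $v\ge sk+K(B-1)$ and $KB\le Tk$. The choice of $B$ gives

$$\|\mathbf c_j\|^2\le\frac{KB}{\theta v}\le\frac1{\theta(s/T+1-1/B)}\le1,$$

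so (10) is well defined. Given all the blocks, its rows are independent centered Gaussians. By (2), the covariance between blocks $j$ and $j'$ is

$$1\{j=j'\}\,I-\frac\theta K\,1\{j,j'\in\mathcal S\}\,\mathbf c_j\mathbf c_{j'}^{\mathsf T}.$$

Thus the blocks outside $\mathcal S$ have independent standard Gaussian lower rows, whatever their values and heads. On $\mathcal H$ the covariance is $I-\mathbf x_{\mathcal H}\mathbf x_{\mathcal H}^{\mathsf T}/v$. This differs from $\Sigma_{\mathcal H}$ in one eigenvalue, by a factor $1+O(1/k)$. The Kullback–Leibler divergence over all rows is $O(n/k^2)=o(1)$, and Pinsker's inequality applies.

*Heads outside the support.* For fixed $w$, the density of (9) relative to $\mathcal N(\mathbf 0,I_2)$ is at most

$$2\exp\Big(\frac{\mu^2w^2}2+\mu wg+\frac{\mu'^2w^2}2-\mu'wg'\Big)\le2\exp\Big(\frac{\mu^2}2+\mu\tau+\frac{\mu'^2}2+\mu'\tau'\Big),$$

where the factor 2 covers both truncations. By (5) and $\mu\tau=o(\Lambda)$, the last exponent is at most $(1-3\eta/4+o(1))\Lambda$. The bound is therefore at most $1/p$ for large $k$. Averaging over $w$ shows that (11) is valid.

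The blocks outside $\mathcal S$ form an i.i.d. sequence of pieces, stopped after $\ell-h$ terms. If $\ell-h\le J$, Step 4 extends their heads to the first $J$ terms of an i.i.d. sequence from $\rho$, where $J$ is independent of that sequence.

Now $\mathsf E(\ell-h)=O(d)=O(k^{1+\eta a/4})$, whereas $J$ concentrates around $(m-k)p=k^{1+\eta a/2+o(1)}$. Hence $\mathsf P(\ell-h>J)=o(1)$. By (11), the $m-k$ heads, in random order, are within $o(1)$ in total variation of independent $\mathcal N(\mathbf 0,I_2)$ vectors.

These facts match the description in part 1. ∎

### 5) Completion of the proof

By (4) and Lemmas 3 and 4, in an accepted trial $\mathcal A$ finds at least $(4\epsilon-o(1))k$ entries of $\mathcal S_1$ in expectation.

On $\Omega$, at most $\epsilon k$ entries have magnitude below $w_0$. At most $3\delta k/w_0^2\le\epsilon k$ of the others lie in $\mathcal E$. For large $k$, the algorithm therefore finds at least $\epsilon k$ entries of $\mathcal H$ with magnitude at least $w_0$, in expectation.

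Each block contains at most $B/w_0^2$ such entries. So the set collected in Step 6 has expected overlap at least $\epsilon w_0^2k/B$ with $\mathcal S$, and the returned candidate has expected overlap at least $\epsilon w_0^2K/B$.

Run $\lceil k^{C_3+1}\rceil$ independent trials on the same $X$. With probability tending to one, some trial is accepted. The first accepted trial has the conditional distribution analyzed above. The best candidate thus has expected overlap at least $(\epsilon w_0^2/B-o(1))K$.

At least $n\ge K$ rows of the negative-spike instance are still unused. By Lemma 2, they select a candidate whose expected overlap is at most $o(K)$ smaller. Hence $\mathcal S$ is not hidden in $\mathrm{NS}(\theta,c,C)$, and (ii) fails. ∎

## Appendix D: Proof of Corollary 1

The assertion about MPT follows from Theorem 1 and the right continuity of $T$.

For the lower bound, use the continuity of $D$ at $R$ to choose $R'>R$ with $D(R')\ge D(R)-\epsilon/2$. Put $t=t^*(R')$. Then $\Gamma(t)\ge R'>R$, so $\mathcal S_t$ is hidden by Theorem 2.

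Given an efficient estimator, let $\mathcal I=\{i:|\hat X_i|\ge\epsilon/(8t)\}$. For $i\in\mathcal S_t\setminus\mathcal I$ we have $(\hat X_i-x_i)^2\ge x_i^2-\epsilon/4$. Therefore

$$\|\hat{\mathbf X}-\mathbf x\|^2\ge\big(D(R)-\tfrac34\epsilon-o_P(1)\big)k-t^2|\mathcal I\cap\mathcal S_t|.$$

Suppose the event $\|\hat{\mathbf X}-\mathbf x\|^2\le(D(R)-\epsilon)k$ has probability bounded away from zero for infinitely many $k$. On this event, apart from a set of vanishing probability,

$$|\mathcal I\cap\mathcal S_t|\ge\frac{\epsilon k}{5t^2}\qquad\text{and}\qquad\|\hat{\mathbf X}\|^2=O(k).$$

The second bound gives $|\mathcal I|=O(k)$. A uniform subset of $\mathcal I$ of size $\min(k,|\mathcal I|)$ then has expected overlap of order $k$ with $\mathcal S_t$. This contradicts the fact that $\mathcal S_t$ is hidden. ∎
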